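# THE TOTAL NASH GAP OF $N$ COOPERATING AGENTS COSTS $\tilde\Theta(N^2)$ SAMPLES IN ERGODIC REINFORCEMENT LEARNING WITH AVERAGE REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how the sample complexity of cooperative average-reward multi-agent reinforcement learning (MARL) grows with the number $N$ of agents, when the *sum* of their incentives to deviate must be at most $\epsilon$ in expectation. We give a decentralized algorithm that never shares actions and broadcasts one bit per rollout. If each agent randomizes over $A$ given policies whose combinations mix in time $t_{\rm mix}$, it uses $\tilde{\mathcal O}(t_{\rm mix}AN^2/\epsilon^3)$ samples, whatever the number of states. For small $\epsilon$ and $N\gtrsim\epsilon^{-2}\log(1/\epsilon)$, we prove that even a centralized learner needs $\Omega(t_{\rm mix}AN^2/\epsilon^3)$ samples. For tabular stationary policies, we obtain the same near-optimal dependence on $A$, $N$ and $\epsilon$ under uniform mixing and state coverage. If only the $k$ largest incentives are summed and $N\ge k/\epsilon$, these results hold with $k^2$ in place of $N^2$, up to logarithmic factors.

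## 1 INTRODUCTION

**1) Background and Motivations:** Hairi et al. (2022) studied networked agents that observe a global state, keep their actions and rewards private, and maximize the long-run average $J$ of their mean reward. They stated an $\tilde{\mathcal O}(N^2/\epsilon^2)$ sample bound for reaching $\|\nabla J\|^2\le\epsilon$, up to a critic approximation error, and closed by asking for better scalability in $N$. Two issues must be settled to answer this question.

- First, the accuracy criterion must remain meaningful as $N$ grows. Suppose there is one state, and each agent earns reward 1 for one unknown action and 0 otherwise. Then *every* softmax policy has $\|\nabla J\|^2\le1/N$ and is a $1/N$-Nash equilibrium of the team objective. In contrast, the sum of the agents' incentives to deviate equals the distance from the optimal value. We call this sum the *total Nash gap*. It is also known as NashConv (Lanctot et al., 2017).
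- Second, a lower bound is needed to tell how much of the dependence on $N$ belongs to the problem itself.

**2) Technical Challenges:** A total gap of $\epsilon$ may consist of $N$ incentives of size $\epsilon/N$. Detecting them takes about $N^2/\epsilon^2$ samples, and moving one agent gains only $\epsilon/N$. To beat $N^3$, many agents must move together on very noisy evidence, although their actions interact arbitrarily. For the lower bound, the same $N$ agents must solve about $1/\epsilon$ hard problems in succession. The construction must also exclude every intermediate mixed equilibrium, including saddle points and local minima.

**3) Main Results and Contributions:** Our results are as follows.

- We give a decentralized algorithm in which each agent resamples its policy from a Dirichlet distribution fitted to its own actions in accepted rollouts. Under uniform mixing and coverage, it finds a stationary tabular policy with expected total gap at most $\epsilon$ using $\tilde{\mathcal O}(AN^2/\epsilon^3)$ samples. The hidden factor is polynomial in the mixing and coverage constants (Theorem 2).
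- For mixtures over libraries of $A$ policies, mixing alone gives $\tilde{\mathcal O}(t_{\rm mix}AN^2/\epsilon^3)$ samples (Theorem 3).
- For small $\epsilon$ and $N\gtrsim\epsilon^{-2}\log(1/\epsilon)$, every learner needs $\Omega(t_{\rm mix}AN^2/\epsilon^3)$ samples in either setting (Theorem 4). In the library setting, private actions and rewards therefore cost only logarithmic factors in the worst case.

## 2 RELATED WORK

**1) MARL Theory:** Zhang et al. (2018) proved asymptotic convergence of networked actor-critic methods, and Hairi et al. (2022) gave a finite-time analysis with private actions. Zhang et al. (2026) studied localized average-reward learning and obstructions to global optimality. Yang & Liu (2026) obtained $N$-independent rates using a guidance signal and global gradient domination.

Cooperative problems are potential games, for which guarantees usually concern the *largest* incentive. Song et al. (2022) proved an $\tilde{\mathcal O}(AN/\epsilon^3)$ episodic bound. Ding et al. (2022) and Cheng et al. (2024) obtained $\epsilon^{-5}$ rates for discounted and average rewards, respectively. Alatur et al. (2024) improved the dependence of the iteration complexity on $N$. For the total gap, standard linear-bandit instances give a lower bound of order $N^2/\epsilon^2$ (cf. Dani et al., 2008). We know of no earlier matching bounds for this criterion.

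Table 1: Samples needed for total gap $\epsilon$, omitting logarithms and state-related constants. Largest-gap bounds are evaluated at accuracy $\epsilon/N$. The first row uses squared-gradient accuracy $\epsilon^2/N$, and presumes per-agent gradient domination and no critic error.

| Paper | Setting | Samples |
|---|---|---|
| Hairi et al. (2022) | Average reward | $N^4/\epsilon^4$ |
| Song et al. (2022) | Episodic | $AN^4/\epsilon^3$ |
| **Theorems 2 and 3** | Average reward, upper bound | $AN^2/\epsilon^3$ |
| **Theorem 4** | Lower bound, large $N$ | $AN^2/\epsilon^3$ |

**2) Related Techniques:** The ingredients of our update are classical. Narendra & Wheeler (1983) studied teams driven by a common binary reward, and Dayan & Hinton (1997) fitted policies to rewarded actions. Sampling from a power of an objective by replicating latent variables appears in Doucet et al. (2002) and, for policy search, in Hoffman et al. (2007). Watkins & Buttkewitz (2014) studied a closely related Dirichlet sampler as a model of evolution. Our contribution is a finite-time equilibrium guarantee that does not require the sampler to mix. Using entropy dissipation as a stationarity measure follows Balasubramanian et al. (2022). Our lower bound builds on the hidden-path idea of Hirsch et al. (1989) and the chain arguments of Arjevani et al. (2023).

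## 3 COOPERATIVE LEARNING WITH AVERAGE REWARD

### 3.1 SYSTEM MODEL

**Definition 1** (Networked Team). There are $N$ agents on a connected communication graph of diameter $D$, and a finite state space $\mathcal S$. At each step, all agents observe the state $s$, and agent $i$ privately chooses an action $a^i$ from a finite set. It privately receives a reward $r^i\in[0,1]$ with mean $R^i(s,a)$, and the next state is drawn from $P(\cdot|s,a)$. The functions $P$ and $R^i$ are unknown.

One *sample* is one step of a single trajectory. Agents may exchange messages between steps. They share a random seed, which we use only to select reporting agents.

Let $\bar R=\frac1N\sum_iR^i$. A stationary policy $\pi$ with stationary state distribution $d_\pi$ has value
$$J(\pi)=\sum_{s,a}d_\pi(s)\pi(a|s)\bar R(s,a).$$
We consider two policy classes, with $A\ge2$.

- **Tabular policies.** Each agent has $A$ actions, and $\pi(a|s)=\prod_i\pi^i(a^i|s)$ with arbitrary factors.
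- **Library policies.** Each agent is given $A$ stationary policies of any form. It independently draws one from a distribution $\pi^i$ and follows it forever. Here $J(\pi)$ is the expected value of the drawn combination.

### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1** (Mixing). For every tabular policy, or every combination of library members, the state transition matrix $P_\pi$ satisfies
$$\max_{s,s'}\|P_\pi^{t_{\rm mix}}(s,\cdot)-P_\pi^{t_{\rm mix}}(s',\cdot)\|_{TV}\le1/2.$$

With $\rho=2^{-1/t_{\rm mix}}$, the corresponding distance after $h$ steps is at most $2\rho^h$.

**Assumption 2** (Coverage; tabular case only). There is $H\ge1$ such that $d_\pi(s)\ge1/H$ for all $\pi$ and $s$.

The agents know $t_{\rm mix}$ and, in the tabular case, $H$. No structure is assumed on how their actions interact.

### 3.3 THE OBJECTIVE

With deviations taken within the policy class, define
$$\mathrm{gap}_i(\pi)=\max_{\tilde\pi^i}J(\tilde\pi^i,\pi^{-i})-J(\pi),\qquad \mathrm{Gap}_k(\pi)=\max_{|B|=k}\sum_{i\in B}\mathrm{gap}_i(\pi).$$
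Thus $\mathrm{Gap}_1$ is the usual Nash gap and $\mathrm{Gap}_N$ is the total Nash gap. We seek an output $\hat\pi$ with $\mathbb E\,\mathrm{Gap}_k(\hat\pi)\le\epsilon$, and we count the expected number of samples.

### 3.4 PERFORMANCE DIFFERENCE THEOREM

Let $V_\pi(s)=\sum_{h\ge0}\mathbb E_\pi[\bar R(s_h,a_h)-J(\pi)\mid s_0=s]$ and
$$\mathrm{Adv}_\pi(s,a)=\bar R(s,a)-J(\pi)+\sum_{s'}P(s'|s,a)V_\pi(s')-V_\pi(s).$$
Let $\mathrm{Adv}^i_\pi(s,a^i)$ be its mean over $a^{-i}\sim\pi^{-i}(\cdot|s)$.

**Theorem 1** (see Even-Dar et al., 2009). *If the stationary policies $\pi,\pi'$ induce irreducible aperiodic chains, then*
$$J(\pi')-J(\pi)=\sum_{s,a}d_{\pi'}(s)\pi'(a|s)\mathrm{Adv}_\pi(s,a).$$

## 4 A RESAMPLING ACTOR-CRITIC ALGORITHM

We first describe the tabular version. Fix a reference state $s^\circ$ and a batch size $m$. The rollout length $\tau$ is the least integer $\tau\ge2$ with
$$(8\tau+4t_{\rm mix})\rho^{\tau-2}\le1/m,\tag{1}$$
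so $\tau=\mathcal O(t_{\rm mix}\log(2mt_{\rm mix}))$. When $|\mathcal S|=1$, we take $\tau=1$ instead.

**1) The Critic Step:** The critic accepts or rejects each rollout. It estimates no value function.

---
**Algorithm 1: One-Bit Critic**

**Input:** policy $\pi$.

1. Perform the following $2m$ times:
   - Follow $\pi$ until the state is $s^\circ$. Record the next $\tau$ steps under $\pi$ as a rollout.
   - Use the shared seed to select a uniformly random agent $I$.
   - Agent $I$ *accepts* the rollout with probability $(1+r^I)/2$, where $r^I$ is its reward at the last step.
2. Flood the $2m$ acceptance bits through the network.
3. If fewer than $m$ rollouts have been accepted in total, return to Step 1.

**Output at agent $i$:** the number $n^i(s,a)$ of times it played $a$ in state $s$ during the first $m$ accepted rollouts.

---

**2) The Actor Step:** Each agent draws a new policy using only its own counts.

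---
**Algorithm 2: Dirichlet Resampling Actor**

1. For all $i,s$, independently draw $\pi_0^i(\cdot|s)\sim\mathrm{Dir}(1/A,\dots,1/A)$.
2. For $t=1,\dots,T$:
   - Run Algorithm 1 with $\pi_{t-1}$.
   - For all $i,s$, independently draw $\pi_t^i(\cdot|s)\sim\mathrm{Dir}\big((1/A+n^i(s,a))_a\big)$.

**Output:** $\hat\pi=\pi_{\hat T}$, where agent 1 draws $\hat T$ uniformly from $\{1,\dots,T\}$ and announces it.

---

For library policies, we run the one-state version with library members as actions. In each rollout, every agent draws a member and follows it for a prescribed number of steps, starting from the current state.

The two steps form a Gibbs sampler, so the relative entropy to its invariant law cannot increase. This entropy is initially at most $m\log2$, regardless of $N$. We show that every incentive above a threshold of order $1/m$, up to logarithms and coverage constants, consumes a proportional share of it. These shares add over the agents.

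## 5 THEORETICAL CONVERGENCE ANALYSIS

This section states the results. All proofs are in the appendix.

### 5.1 UPPER BOUNDS FOR ALGORITHM 2

**Theorem 2** (Tabular Policies). *Suppose that Assumptions 1 and 2 hold, and let $\Lambda=36H+4\log(N|\mathcal S|A)$. For all $m,T\ge1$ and $1\le k\le N$,*
$$\mathbb E\,\mathrm{Gap}_k(\hat\pi)\le\frac{kH\Lambda}{m}+\frac{32H^2\tau Am}{T}.\tag{2}$$
*For $\epsilon\in(0,1)$, take $m=\lceil2kH\Lambda/\epsilon\rceil$ and $T=\lceil64H^2\tau Am/\epsilon\rceil$. Then $\mathbb E\,\mathrm{Gap}_k(\hat\pi)\le\epsilon$. The expected numbers of samples and communication rounds are, respectively,*
$$\tilde{\mathcal O}\big(H^7t_{\rm mix}^2Ak^2/\epsilon^3\big)\quad\text{and}\quad\tilde{\mathcal O}\big(DH^4t_{\rm mix}Ak/\epsilon^2\big).$$

The bound has no approximation error term, and it compares each agent with its exact best response.

**Theorem 3** (Library Policies). *Suppose that Assumption 1 holds. For $\epsilon\in(0,1)$ and $1\le k\le N$, the library version, with suitable parameters, achieves $\mathbb E\,\mathrm{Gap}_k(\hat\pi)\le\epsilon$ with expected sample complexity*
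$$\mathcal O\Big(\frac{t_{\rm mix}Ak^2}{\epsilon^3}\log^3\frac{NA}{\epsilon}\Big).$$

The algorithm also eventually leaves poor equilibria. Let $J^*$ be the optimal value over all joint stationary policies.

**Proposition 1** (Long-Run Team Value). *In the setting of Theorem 2, with $m$ fixed,*
$$\lim_{t\to\infty}\mathbb E[J^*-J(\pi_t)]\le\frac{3+2N|\mathcal S|\log(2AmN\tau)}{m}.$$

This statement is asymptotic. We claim no polynomial rate for it.

### 5.2 LOWER BOUND FOR ALL ALGORITHMS

**Theorem 4** (Lower Bound). *There are absolute constants $c_*,C_*,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $A\ge2$, $t_{\rm mix}\ge1$ and $k\le N$. Consider two-state models that satisfy Assumptions 1 and 2 with $H=4$, in which every agent's reward is the current state $s\in\{0,1\}$. Use either tabular policies or the library of $A$ constant-action policies.*

*Suppose a learner, possibly centralized, achieves $\mathbb E\,\mathrm{Gap}_k(\hat\pi)\le\epsilon$ with at most $n$ expected samples on every such model. Then:*

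1. *If $k\ge C_*\epsilon^{-2}\log(1/\epsilon)$, then $n\ge c_*t_{\rm mix}Ak^2/\epsilon^3$.*
2. *If $N\ge k/\epsilon$, then $n\ge c_*t_{\rm mix}Ak^2/(\epsilon^3\log(1/\epsilon))$.*

Part 1 includes the total gap, $k=N$. Once $N\ge C_*\epsilon^{-3}\log(1/\epsilon)$, the two parts cover every $k$. In these ranges and up to logarithms, Theorem 3 is optimal in all its parameters, and Theorem 2 is optimal in $A$, $k$ and $\epsilon$. Some lower bound on $N$ is necessary, since testing every library combination costs only $\tilde{\mathcal O}(t_{\rm mix}A^N/\epsilon^2)$.

## 6 CONCLUSION AND DISCUSSION

For large ergodic teams, a small total Nash gap costs $\tilde\Theta(N^2)$ samples in the worst case, and agents with private actions can attain this cost. Three questions remain open. The powers of $H$ and $t_{\rm mix}$ in Theorem 2 are not matched by our lower bound. We have not determined the optimal number of communication rounds. Finally, our result for large state spaces concerns mixtures over finite libraries, and does not cover general smooth policy parameterizations.

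# A APPENDIX

## A.1 SUPPORTING LEMMAS FOR THEOREM 2

A *cell* is a pair $c=(i,s)$, and $\pi_c=\pi^i(\cdot|s)$. Let $\pi^{c\to a}$ be $\pi$ with $\pi_c$ replaced by the point mass $e_a$. Let $\sigma_c$ be the least action maximizing $J(\pi^{c\to a})$, and put
$$G_c=J(\pi^{c\to\sigma_c})-J(\pi),\qquad p_c=\pi_c(\sigma_c).$$
Neither $\sigma_c$ nor $J(\pi^{c\to\sigma_c})$ depends on $\pi_c$. Write $\partial_c$ for the derivative in $\pi_c$ along $e_{\sigma_c}-\pi_c$. By irreducibility, $J$ is smooth on the closed product of simplices.

**Lemma 1.** *We have $0\le G_c\le1$, $\ \partial_cJ\ge G_c/H$, and $\mathrm{gap}_i\le H\max_sG_{(i,s)}$.*

*Proof.* Theorem 1 gives
$$J(\pi^{c\to a})-J(\pi)=d_{\pi^{c\to a}}(s)\mathrm{Adv}^i_\pi(s,a),\qquad\partial_cJ=d_\pi(s)\mathrm{Adv}^i_\pi(s,\sigma_c).$$
The advantages have mean zero under $\pi_c$, so $G_c\ge\max_a\mathrm{Adv}^i_\pi(s,a)/H\ge0$. Also $\mathrm{Adv}^i_\pi(s,\sigma_c)\ge G_c$, which proves the second claim. Finally, Theorem 1 gives $\mathrm{gap}_i\le\max_{s,a}\mathrm{Adv}^i_\pi(s,a)$. $\square$

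Let $J_\tau(\pi)$ be the expected value of $\bar R$ at the last step of a rollout.

**Lemma 2.** *We have $|J_\tau-J|\le1/m$ and $|\partial_cJ_\tau-\partial_cJ|\le1/m$.*

*Proof.* If $|\mathcal S|=1$, then $J_\tau=J$. Otherwise, the first bound follows from mixing and (1).

For the second, write $P=P_\pi$ and $d=d_\pi$. Let $r$ be the vector of mean rewards under $\pi$, let $e$ be the point mass at $s^\circ$, and denote $\partial_c$ by a dot. We have $J_\tau=eP^{\tau-1}r$ and, by Theorem 1, $\dot J=d\dot r+\sum_{h\ge0}d\dot PP^hr$. Hence
$$\dot J_\tau-\dot J=(eP^{\tau-1}-d)\dot r+\sum_{h=0}^{\tau-2}(eP^{\tau-2-h}-d)\dot PP^hr-\sum_{h\ge\tau-1}d\dot PP^hr.$$
Each row of $\dot P$ is a difference of probability vectors, so $\|\dot PP^hr\|_\infty\le2\rho^h$. Moreover, $\|\dot r\|_\infty\le1$, $\|eP^h-d\|_1\le4\rho^h$ and $(1-\rho)^{-1}\le2t_{\rm mix}$. The absolute error is therefore at most the left side of (1). $\square$

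A rollout $x$ is a sequence of $\tau$ states and joint actions. Let $n_{c,a}(x)$ count the uses of action $a$ in cell $c$, and let $n_c=\sum_an_{c,a}$. The probability of $x$ is
$$\ell_\pi(x)=\ell(x)\prod_{c,a}\pi_c(a)^{n_{c,a}(x)},\tag{3}$$
where $\ell(x)$ does not depend on $\pi$. The rollout is accepted with a probability $g(x)\in[1/2,1]$. Put
$$f(\pi)=\sum_x\ell_\pi(x)g(x)=\frac{1+J_\tau(\pi)}2,\qquad q_\pi=\frac{\ell_\pi g}{f(\pi)}.$$
Note that $q_\pi\le2\ell_\pi$. Let $X_t=(x_1,\dots,x_m)$ be the accepted rollouts used in iteration $t$. By the strong Markov property, their law given $\pi_{t-1}$ is $q_{\pi_{t-1}}^{\otimes m}$.

**Lemma 3** (Entropy Budget). *Let $\mathcal D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid\pi_t)\,\|\,q_{\pi_t}^{\otimes m}\big)$. Then $\sum_{t\ge1}\mathcal D_t\le m\log2$.*

*Proof.* Let $\nu$ be the law of $\pi_0$, and define the probability measure
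$$\mu(d\pi,X)\propto\nu(d\pi)\prod_{l=1}^m\ell_\pi(x_l)g(x_l).$$
Its policy marginal is $\mu_1=f^m\nu/Z$, where $Z=\mathbb E_\nu f^m\le1$. Let $\mu_2$ be its other marginal. Under $\mu$, the law of $X$ given $\pi$ is $q_\pi^{\otimes m}$. By (3), the law of $\pi$ given $X$ is the product of Dirichlet laws used in Algorithm 2.

Put $K_t=\mathrm{KL}(\mathrm{Law}(\pi_t)\|\mu_1)$. Since $f\ge1/2$, we have $K_0\le m\log2$. Data processing and two uses of the chain rule give
$$K_{t-1}\ge\mathrm{KL}(\mathrm{Law}(X_t)\|\mu_2)=\mathrm{KL}(\mathrm{Law}(\pi_t,X_t)\|\mu)=K_t+\mathcal D_t.$$
Summing over $t$ proves the claim. $\square$

**Lemma 4** (Dissipation Adds over Cells). *Let $\omega:[0,1]\to[0,1]$ be continuously differentiable, and put $\omega_c=\omega(G_c)$. With all quantities evaluated at $\pi_t$,*
$$\mathbb E\sum_c\Big\{\frac{\omega_c}A+p_c\Big[m\omega_c\frac{\partial_cf}f-4m\tau\omega_c^2-\omega_c-\omega'(G_c)\partial_cJ\Big]\Big\}\le\mathcal D_t.\tag{4}$$

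*Proof.* For a fixed policy $\pi$ with positive entries, define
$$Y_\pi(x)=\sum_c\omega_c\big(n_{c,\sigma_c}(x)-p_cn_c(x)\big),\qquad v=\tau\sum_c\omega_c^2p_c.$$

*Step 1: the mean.* By (3), $\partial_c\log\ell_\pi=n_{c,\sigma_c}/p_c-n_c$. Therefore
$$\mathbb E_{q_\pi}Y_\pi=\sum_c\omega_cp_c\,\partial_cf/f.\tag{5}$$

*Step 2: an exponential moment.* Under $\ell_\pi$, each step of a rollout contributes $N$ terms to $Y=Y_\pi$. Given the past and the current state, these terms are independent, centered and bounded by 1. Their total variance is at most $v/\tau$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E_{\ell_\pi}Y=0,\qquad\mathbb E_{\ell_\pi}Y^2\le v,\qquad\mathbb E_{\ell_\pi}e^{-Y}\le e^v.$$
If $v\le1$, then $q_\pi\le2\ell_\pi$ and $e^{-Y}-1+Y\ge0$ give
$$\mathbb E_{q_\pi}e^{-Y}\le1-\mathbb E_{q_\pi}Y+2(e^v-1)\le1-\mathbb E_{q_\pi}Y+4v.$$
If $v>1$, then $\log\mathbb E_{q_\pi}e^{-Y}+\mathbb E_{q_\pi}Y\le\log2+v+\sqrt{2v}\le4v$. In both cases,
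$$\log\mathbb E_{q_\pi}e^{-Y}\le-\mathbb E_{q_\pi}Y+4v.$$
Apply the entropy inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^\phi$ conditionally on $\pi_t$, with $\phi=-\sum_lY_{\pi_t}(x_l)$. This yields
$$m\,\mathbb E\big[\mathbb E_{q_{\pi_t}}Y_{\pi_t}-4v\big]-\mathbb E\sum_{l=1}^mY_{\pi_t}(x_l)\le\mathcal D_t.\tag{6}$$

*Step 3: integration by parts.* Fix a cell $c$. Condition on $X_t$ and on all other cells of $\pi_t$, which fixes $\sigma=\sigma_c$. Let $n_\sigma$ and $n$ be the totals of $n_{c,\sigma}$ and $n_c$ over $X_t$.

Write $\pi_c=pe_\sigma+(1-p)\xi$, where $\xi$ is supported on the other actions. Then $p$ is independent of $\xi$. It has a Beta law with first parameter $n_\sigma+1/A$ and parameter sum $n+1$. For $\phi\in C^1[0,1]$, integration by parts gives
$$\mathbb E[p(1-p)\phi'(p)]=\mathbb E\big[((n+1)p-n_\sigma-1/A)\phi(p)\big].$$
The boundary terms vanish because both Beta parameters are positive.

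Take $\phi=\omega(G_c)$ with $\xi$ fixed. Since $(1-p)\frac{d}{dp}=\partial_c$ and $\partial_cG_c=-\partial_cJ$, we get
$$-\mathbb E[\omega_c(n_\sigma-p_cn)]=\mathbb E\big[\omega_c/A-p_c\omega_c-p_c\omega'(G_c)\partial_cJ\big].$$
Remove the conditioning and sum over $c$. Substituting the result and (5) into (6) proves (4). $\square$

## A.2 PROOF OF THEOREM 2

Apply Lemma 4 with
$$\omega(G)=\frac{\log(1+e^{m(G-\delta)/4})}{8mH\tau},\qquad\delta=\frac{24H+4\log(N|\mathcal S|A)}m.$$
On $[0,1]$, this function takes values in $[0,1]$ and satisfies
$$0\le\omega'\le\frac{m\omega}4,\qquad\omega(G)\ge\frac{(G-\delta)^+}{32H\tau},\qquad4m\tau\omega(G)\le\frac{mG}{8H}+\frac12.$$
By Lemmas 1 and 2, $\partial_cJ\ge G_c/H\ge0$ and $\partial_cf/f\ge\partial_cJ/2-1/m$. The square bracket in (4) is therefore at least
$$\omega_c\Big(\frac m4\partial_cJ-4m\tau\omega_c-2\Big)\ge\omega_c\Big(\frac{mG_c}{8H}-3\Big).$$
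This is nonnegative when $G_c\ge24H/m$. Otherwise it is at least $-3\omega_c$, and the choice of $\delta$ gives $\omega_c\le(8mH\tau N|\mathcal S|A)^{-1}$. There are $N|\mathcal S|$ cells, so (4) implies
$$\mathbb E\sum_c(G_c(\pi_t)-\delta)^+\le32H\tau A\,\mathcal D_t+\frac{12}m.$$
By Lemma 1, $\mathrm{Gap}_k\le kH\delta+H\sum_c(G_c-\delta)^+$. Averaging over $t$ and applying Lemma 3 proves (2).

Each group of $2m$ rollouts contains $m$ accepted ones with probability at least $1/2$. In expectation, the algorithm therefore uses at most $4mT$ rollouts and $2T+1$ floods of $D$ rounds each.

For the stated parameters, $m\ge H$. From any state, the chain is then at $s^\circ$ after $\tau$ steps with probability at least $1/(2H)$. The expected wait before a rollout is thus at most $2H\tau$. The expected number of samples is $\mathcal O(mTH\tau)=\mathcal O(AH^5\Lambda^2\tau^2k^2/\epsilon^3)$. Since $|\mathcal S|\le H$, the stated bounds follow. $\square$

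## A.3 PROOFS OF THEOREM 3 AND PROPOSITION 1

*Proof of Theorem 3.* Consider the one-state model whose joint actions are library combinations and whose mean rewards are their values. Apply Theorem 2 with $H=\tau=1$ and accuracy $\epsilon/2$. This gives $mT=\mathcal O(Ak^2\epsilon^{-3}\log^2(NA))$.

Implement each rollout with $\tau'=1+\lceil t_{\rm mix}\log_2(8mTk/\epsilon)\rceil$ actual steps. Whatever the starting state, the acceptance probability differs from that of the one-state model by at most $\rho^{\tau'-1}$. The two runs can therefore be coupled to agree except with probability $4mT\rho^{\tau'-1}\le\epsilon/(2k)$. Since $\mathrm{Gap}_k\le k$, the expected gap is at most $\epsilon$. The expected number of samples is at most $4mT\tau'$. $\square$

*Proof of Proposition 1.* The sequence $X_t$ is a Markov chain on the finite set of feasible batches, and all its transition probabilities are positive. Hence $\mathrm{Law}(\pi_t)\to\mu_1$.

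Let $\pi^*$ be an optimal deterministic policy. Let $U$ be the set of policies that put mass at least $1-1/(mN\tau)$ on the action of $\pi^*$ in every cell. Coupling rollouts and using Lemma 2 gives $J_\tau\ge J^*-2/m$ on $U$. The $\mathrm{Beta}(1/A,1-1/A)$ density is at least $1/(\Gamma(1/A)\Gamma(1-1/A))\ge1/(2A)$, so $\nu(U)\ge(2AmN\tau)^{-N|\mathcal S|}$.

Jensen's inequality and $\mathrm{KL}(\mu_1\|\nu)\ge0$ give
$$\mathbb E_{\mu_1}f\ge Z^{1/m}\ge\nu(U)^{1/m}\min_Uf\ge\min_Uf-\frac{\log(1/\nu(U))}m.$$
Substituting $f=(1+J_\tau)/2$ and applying Lemma 2 completes the proof. $\square$

## A.4 SUPPORTING LEMMAS FOR THEOREM 4

We first consider a common-payoff game $F:[A]^N\to[1/4,3/4]$. A *query* at $a$ returns a Bernoulli variable with mean $F(a)$.

Draw independent uniform *keys* $z_1,\dots,z_L\in[A]^b$. Key $j$ is assigned to a fixed block $B_j$ of $b$ agents, and different keys may share a block. Let $u_j(a)$ be the fraction of agents in $B_j$ whose actions match $z_j$. Put $y_j=\mathbf 1\{u_j\ge3/4\}$ and $u_0=y_0=1$. For a fixed $a$, the Chernoff bound gives
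$$\Pr(y_j(a)=1)\le e^{-b\,\mathrm{kl}(3/4,\,1/A)}\le A^{-b/8}.\tag{7}$$

Call a family of games indexed by the keys a *chain* if, for every $j\ge1$,
$$F(a)=v_j(a)+w_j(a)u_j(a)\quad\text{whenever }y_l(a)=0\text{ for all }l\ge j.$$
Here $v_j$ and $w_j$ may depend on the keys only through $z_1,\dots,z_{j-1}$. They must satisfy $0\le w_j\le1/L$ and $1/4\le v_j\le v_j+w_j\le3/4$ everywhere. Below, $C_0$ is a sufficiently large absolute constant.

**Lemma 5** (Chains Are Slow). *There is an absolute $c_1>0$ with the following property. Let $L\ge24$ and $b\ge C_0\log(bL)$. On any chain, an algorithm making $n\le c_1Ab^2L^3$ queries has probability at most $1/8$ of querying a point with $y_L=1$.*

*Proof.* Define an auxiliary oracle with a stage counter $j$, initially 1. On a query $a$, it increments $j$ as long as $y_j(a)=1$, and halts if it passes $L$. Otherwise, it answers with mean $v_j(a)+w_j(a)u_j(a)$.

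Until it halts, this oracle agrees with the true one unless a query answered at stage $j$ has $y_l=1$ for some $l>j$. Such a key $z_l$ has not yet been used. By (7), this exception has probability at most $nLA^{-b/8}\le1/16$. It remains to show that the auxiliary oracle is unlikely to pass stage $L$ within $n$ queries. Extend the algorithm arbitrarily beyond its budget.

Condition on the algorithm's seed, the earlier keys and the history at the start of stage $j$. Then $z=z_j$ is uniform. Let $n_0=\lfloor c_0Ab^2L^2\rfloor$ for a small constant $c_0$. Let $\mathcal T$ be the transcript obtained by answering the next $n_0$ queries with mean $v_j+w_ju_j$, regardless of $y_j$. Let $E$ be the event that one of these queries has $y_j=1$. We claim that $\Pr(E)\le1/2$.

Fix a coordinate $i$ and the other coordinates $z^{-i}$. Let $\mathbb P_a$ be the law of $\mathcal T$ when $z^i=a$. Let $\mathbb P_0$ be its law when agent $i$ is never counted as matching. The response means differ only when agent $i$ plays $a$, and then by at most $1/(bL)$. All means lie in $[1/4,3/4]$, so
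$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{6n_0}{Ab^2L^2}\le6c_0.$$
By Pinsker's inequality, the conditional law of $(z^i,\mathcal T)$ is within total variation $\theta=2\sqrt{3c_0}$ of the product of its marginals. Thus $z^i$ can be coupled, with disagreement probability at most $\theta$, to a uniform variable independent of $\mathcal T$. With $h_2$ the binary entropy, Fano's inequality gives
$$I(z^i;\mathcal T\mid z^{-i})\le h_2(\theta)+\theta\log A\le\tfrac1{64}\log A$$
for small enough $c_0$. Since the coordinates of $z$ are independent,
$$I(z;\mathcal T)\le\sum_iI(z^i;\mathcal T\mid z^{-i})\le\tfrac b{64}\log A.$$
If $z$ and $\mathcal T$ were independent, $E$ would have probability at most $n_0A^{-b/8}\le A^{-b/16}$. Data processing therefore gives
$$\Pr(E)\le\frac{(b/64)\log A+\log2}{(b/16)\log A}\le\frac12.$$

Hence each stage answers at least $n_0$ queries with conditional probability at least $1/2$. By Hoeffding's inequality, at least $L/4$ stages do so, except with probability $e^{-L/8}\le1/16$. Taking $c_1=c_0/16$ proves the lemma. $\square$

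In the next two lemmas, a bar denotes expectation under a product distribution $\pi$, and gaps refer to the game $F$.

**Lemma 6** (A Chain on $6b$ Agents). *Let $L\ge2$ and $b\ge C_0L^2\log(bL)$. There is a chain on $6b$ agents in which every $\pi$ with $\sum_i\mathrm{gap}_i(\pi)\le1/(8000L)$ has $\bar y_L\ge1/2$.*

*Proof.* Split the agents into five *registers* and a *clock*, each of size $b$. Let $B_j$ be register $j\bmod5$. The clock reading $\kappa(a)\in[0,L]$ is $L$ times the fraction of clock agents playing action 1.

For $0\le j\le L$, put $\tilde y_j=\mathbf 1\{u_j\ge7/8\}$ and $W_j=\{j-1,j,j+1\}\cap[0,L]$, and define
$$h_j=6j(2\tilde y_j-1)+\sum_{\substack{l,l'\in W_j\\|l-l'|=1}}y_lu_{l'}.$$
The sum has at most four terms, so $|h_j|\le10L$. Interpolate linearly between integer indices and set
$$F(a)=\frac12+\frac{h_{\kappa(a)}(a)}{40L}.$$
If $y_l=0$ for all $l\ge j$, the only surviving term involving $z_j,\dots,z_L$ is $y_{j-1}u_j$. Its coefficient in $F$ is at most $1/(40L)$. Thus $F$ is a chain.

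Measure gains in units of $h$, so that the gaps sum to at most $1/200$. Let $\zeta=2e^{-b/(32L^2)}$. For large $C_0$, we have $20Lb\zeta\le1/200$. By Hoeffding's inequality, the event $\mathcal G=\{|\kappa-\bar\kappa|\le1/8\}$ fails with probability at most $\zEach event $\{|u_l-\bar u_l|\ge1/16\}$ also has probability at most $\zeta$.

Let $j$ be an integer nearest to $\bar\kappa$. On $\mathcal G$, the function $h_\kappa$ is a convex combination of the $h_l$ with $l\in W_j$, and the weight of $h_j$ is at least $3/8$. These functions involve only keys $j-2,\dots,j+2$, which occupy distinct registers. They are nondecreasing in every match with these keys.

*Step 1: the registers.* Take adjacent $l,l'\in W_j$ with $l'\ge1$. Sum the unilateral gains of the agents in $B_{l'}$ from switching to their coordinates of $z_{l'}$. On $\mathcal G$, keep only the term $y_lu_{l'}$ of $h_j$. Off $\mathcal G$, each agent loses at most $20L$. Independence of the blocks gives
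$$\tfrac38(1-\zeta)\,\bar y_l(1-\bar u_{l'})-20Lb\zeta\le\tfrac1{200}.$$
Therefore
$$\bar y_l(1-\bar u_{l'})\le1/32,\tag{8}$$
which also holds trivially for $l'=0$.

Suppose some $l\in W_j$ has $\bar u_l\ge13/16$. Then $\bar y_l\ge1/2$, and (8) gives $\bar u_{l'}\ge15/16$ for its neighbors in $W_j$. Repeating this argument reaches every element of $W_j$, including $l$ itself. So one of two cases holds:

- *On:* $\mathbb E_\pi\tilde y_l\ge1-\zeta$ for all $l\in W_j$.
- *Off:* $\mathbb E_\pi\tilde y_l\le\zeta$ for all $l\in W_j$.

*Step 2: the clock.* Let $l,l+1\in W_j$. In the on case, $\bar h_{l+1}-\bar h_l\ge6-4-12L\zeta\ge1$. In the off case, the same difference is at most $-1$. On $\mathcal G$, the reading stays within distance 1 of $j$ after one clock agent deviates. The clock is also independent of the registers.

In the off case, the unilateral gains of the clock agents from switching to action 2 therefore sum to at least $\bar\kappa-L\zeta-20Lb\zeta$. This forces $\bar\kappa<1/2$, so $j=0$. But $0\in W_0$ and $\tilde y_0=1$, a contradiction.

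In the on case, their gains from switching to action 1 sum to at least $L-\bar\kappa-L\zeta-20Lb\zeta$. Hence $j=L$, and $\bar y_L\ge1-\zeta\ge1/2$. $\square$

**Lemma 7** (A Chain on $bL$ Agents). *Let $L\ge2$ and $b\ge C_0\log(bL)$. There is a chain on $bL$ agents in which every $\pi$ with $\mathrm{Gap}_b(\pi)\le1/(32L)$ has $\bar y_L\ge1/2$.*

*Proof.* Use disjoint blocks and
$$F=\frac14+\frac1{2L}\sum_{j=1}^Ly_1\cdots y_{j-1}u_j.$$
This is a chain, and it is nondecreasing in every match. If $\bar u_l\ge7/8$, then $\bar y_l\ge1-e^{-b/32}\ge1-1/(2L)$.

Suppose $\bar y_L<1/2$, and let $j$ be the first index with $\bar u_j<7/8$. Then $\Pr_\pi(y_1\cdots y_{j-1}=1)\ge1/2$. The gains of the agents in $B_j$ from switching to their key coordinates sum to at least $(1-\bar u_j)/(4L)>1/(32L)$, a contradiction. $\square$

## A.5 PROOF OF THEOREM 4

Given a game $F$, build a model on $\{0,1\}$ in which every reward equals the state. With probability $\lambda=\min\{1,2/t_{\rm mix}\}$, the next state is a fresh $\mathrm{Bernoulli}(F(a))$ variable. Otherwise, the state is unchanged. Agents not used by the chain have no effect.

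For a tabular policy, let $F_s=\mathbb E_{a\sim\pi(\cdot|s)}F(a)$. Then
$$J=d_\pi(1)=\frac{F_0}{F_0+1-F_1}\in[1/4,3/4],\qquad\frac{\partial J}{\partial F_0}\ge\frac19.$$
The one-step contraction coefficient is $|1-\lambda(F_0+1-F_1)|\le1-\lambda/2$. Thus Assumptions 1 and 2 hold with $H=4$.

Considering deviations at state 0 shows that each gap of $\pi(\cdot|0)$ in $F$ is at most $9\,\mathrm{gap}_i(\pi)$. For the constant-action library, the combination $a$ has value $F(a)$, so the gaps coincide with those in $F$.

The learner can be simulated by querying $F$ only when the state is redrawn. This takes at most $\lambda n$ queries in expectation. Apply Markov's inequality to the query count and to the gap. With probability at least $3/4$, the simulation uses at most $8\lambda n$ queries and returns a product distribution whose $\mathrm{Gap}_k$ in $F$ is at most $72\epsilon$.

Choose the chain as follows, with $c_2$ a small absolute constant.

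- For Part 1, use Lemma 6 with $b=\lfloor k/6\rfloor$ and $L=\lfloor c_2/\epsilon\rfloor$. At most $k$ agents have nonzero gaps, so $\mathrm{Gap}_k$ is the total gap.
- For Part 2, use Lemma 7 with $b=\max\{k,\lceil C_*\log(1/\epsilon)\rceil\}$ and $L=\lfloor c_2k/(b\epsilon)\rfloor$. Then $bL\le N$ and $\mathrm{Gap}_b\le(b/k)\mathrm{Gap}_k$.

For large $C_*$ and small $\epsilon_0$, the hypotheses of Lemma 5 and of the chosen lemma hold. For small $c_2$, a gap of at most $72\epsilon$ forces $\bar y_L\ge1/2$.

Stop the simulation after $8\lambda n$ queries. If it has returned a distribution, make one more query drawn from that distribution. This query has $y_L=1$ with overall probability at least $3/8$. Lemma 5 then implies $8\lambda n+1>c_1Ab^2L^3$, so
$$n=\Omega(t_{\rm mix}Ab^2L^3).$$
In Part 1, $b^2L^3=\Omega(k^2/\epsilon^3)$. In Part 2, $b^2L^3=\Omega(k^3/(b\epsilon^3))=\Omega(k^2/(\epsilon^3\log(1/\epsilon)))$. $\square$
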